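# When Latent Groups Allow Root-N Estimation of a Factor Model in Short Panels with Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether latent groups in the loadings make an approximate factor model estimable when the number of periods $T$ stays fixed. There are $r$ factors and $K$ groups, both numbers are known, and each group holds a non-vanishing share of the $N$ units. The errors are centrally symmetric. Their laws and serial dependence are unknown and may differ across groups.

When the group loadings are affinely independent, we construct moment conditions that are exactly unbiased whichever group a unit belongs to. Under fourth moments and weak cross-sectional dependence, they give root-$N$ estimators of the factors and group loadings once $T$ exceeds a constant. The memberships need not be recovered.

For independently sampled units we then treat every configuration of loadings. The group-level common components are identified at a large fixed $T$ if and only if the loading differences generate a lattice $\Lambda$ and the loadings are distinct modulo $2\Lambda$. For almost every configuration this means $K\le r+1$. For almost every configuration with $K\ge r+2$, and errors with $q\ge2$ moments, the local minimax squared error is of order $N^{-1}+T^{-q-(K-1)/(K-1-r)+o(1)}$ when $T\to\infty$ and $T/N$ is small.

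## 1 Introduction

Approximate factor models describe a large panel through a few common components while leaving the errors correlated. They are usually estimated by principal component analysis (PCA), which needs both dimensions of the panel to be large. The squared error of the PCA factors is of order $N^{-1}+T^{-2}$, and the usual normal limit requires $\sqrt N/T\to0$. With $T$ fixed, consistency essentially requires serially uncorrelated, homoskedastic errors (Bai, 2003). Fortin et al. (2023) relax this to a diagonal serial covariance.

Group structure offers another possible source of information. He et al. (2024) assume that the loadings take only $K$ values. They propose a fusion-penalized PCA (PPCA), cluster the estimated loadings, and re-estimate the model within clusters. They also state that PPCA remains consistent for fixed $T$. Proposition 2.1 below shows that this fails under generic serial correlation when $r\ge2$ and $T\ge2r$. Their clustering theorem does not cover short panels either, since for fixed loadings it needs $T/N\to\infty$. The question behind their claim therefore remains: can groups replace a long time series?

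The obstacle is misclassification. With $T$ fixed, a positive fraction of units is generally assigned to the wrong group, and clustering estimators converge to pseudo-true values (Pollard, 1981; Bonhomme and Manresa, 2015). Dzemski and Okui (2021) allow some misclassification but let $T$ grow. Nishi and Okui (2026) derive short-panel variances around the pseudo-true values.

Mixture methods avoid classification by restricting the errors. They use a parametric family (Langevin, 2026), independent measurements or blocks of measurements (Hall and Zhou, 2003; Bonhomme et al., 2016; Gassiat et al., 2022), or one symmetric law shared by all groups (Bordes et al., 2006; Hunter et al., 2007; Butucea and Vandekerkhove, 2014). The last line of work is the closest to ours. We keep its symmetry assumption and, like Butucea and Vandekerkhove, use the fact that symmetric laws have real characteristic functions. We drop the shared law, which rules out even group-specific variances.

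Our contributions are as follows. Firstly, for affinely independent loadings and symmetric errors with four moments, we give an explicit root-$N$ estimator for every $T$ above a constant. It allows both serial and cross-sectional dependence. When $T\to\infty$, however slowly, and $T=o(N)$, it is asymptotically equivalent to the estimator that knows the memberships. The construction uses functions that are odd about all group centres at once. It combines the classical method of images with the aim of functional differencing (Bonhomme, 2012).

Secondly, for independently sampled units with symmetric errors, we determine exactly which configurations of loadings are identified at large fixed $T$. The criterion is arithmetic.

Thirdly, in the same setting we bound the unavoidable error from above and below for every configuration. The bounds involve the length of the shortest approximate integer relation among the loadings, and their exponents match for almost every configuration.

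Section 2 presents the model and the estimators. Section 3 states the theory, and Section 4 concludes. All proofs are in the Appendix.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Kronecker delta is $\delta_{kl}$, and $\iota_k$ is the $k$-th coordinate vector of $\mathbb R^K$. For $K$-tuples of vectors, $|\vartheta|_{\max}=\max_k|\vartheta_k|$, and $d(\vartheta,\theta)$ is the minimum of $|\vartheta-\theta|_{\max}$ over relabellings. Constants $c,C,C_0,\dots$ may depend on the loadings, on the parameters $\tau$ and $q$ below and on fixed choices in the algorithm. They never depend on $N$, $T$ or the noise level $\sigma$. In asymptotic statements $\sigma$ is fixed.

## 2 Methodology

### 2.1 Preliminary

The series of unit $i$ is
$$x_i=Fb_{g_i}+e_i\in\mathbb R^T,\qquad i=1,\dots,N,$$
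where $F$ is the $T\times r$ factor matrix, $b_1,\dots,b_K\in\mathbb R^r$ are the group loadings, and $g_i$ is an unobserved label. Let $X$ and $E$ be the $T\times N$ matrices with columns $x_i$ and $e_i$. We call $\theta_k=Fb_k$ the *centre* of group $k$. It is the common component of every member of that group.

The PPCA factors with penalty $\lambda\ge0$ span the leading $r$-dimensional eigenspace of $XX^\top/N+\lambda\bar x\bar x^\top$, where $\bar x$ is the cross-sectional mean. Let $\hat\Pi_\lambda$ and $\Pi_F$ be the projections onto this space and onto the column space of $F$.

**Proposition 2.1.** *Suppose Assumptions 1 and 2 below hold, $T$ and $F$ are fixed, $r\ge2$, and $\mathbb E(EE^\top)/N\to\Gamma$. If $(I-\Pi_F)\Gamma F$ has rank $r$, then $\inf_{\lambda\ge0}\|\hat\Pi_\lambda-\Pi_F\|$ is bounded away from zero with probability tending to one.*

The rank condition holds for almost every $\Gamma$ when $T\ge2r$. In that case no choice of penalty removes the bias.

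### 2.2 Reflection moment conditions

Let $\vartheta=(\vartheta_1,\dots,\vartheta_K)$ be affinely independent candidate centres. Let $\ell_k(x)$ be the $k$-th barycentric coordinate of the projection of $x$ onto their affine hull. Thus $\ell_k$ is affine, $\ell_k(\vartheta_j)=\delta_{kj}$, and the gradient $a_k=a_k(\vartheta)$ lies in the span of the differences of the centres.

Fix a smoothed rounding function. This is an odd $C^2$ function $\rho$ with $\rho(t+1)=\rho(t)+1$ and $\rho=0$ on $[-1/4,1/4]$. Put $\chi(t)=\sin^2\{\pi\rho(t)/2\}$, which is even about every integer. Define
$$\psi_k(x;\vartheta)=\chi(\ell_k(x))\Big\{x-\vartheta_k-\sum_{l=1}^K\rho(\ell_l(x))(\vartheta_l-\vartheta_k)\Big\}.$$
For every $j$, substitution gives
$$\psi_k(\vartheta_j+z;\vartheta)=\chi(\delta_{kj}+a_k^\top z)\Big\{z-\sum_l\rho(a_l^\top z)(\vartheta_l-\vartheta_k)\Big\}.\tag{2.1}$$
The first factor is even in $z$ and the second is odd. Hence, if $e_i$ is symmetric and integrable,
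$$\mathbb E\,\psi_k(x_i;\theta)=0\quad\text{whatever the value of }g_i .$$

If $\max_l|a_l^\top z|\le1/4$, then (2.1) equals $\delta_{kj}z$, the usual $K$-means residual. The two residuals differ only for units far from their own centre. Such a unit is compared with a nearby point of the lattice generated by the centres. As a result, the contribution of a unit that strays towards another group is cancelled by that of its mirror image.

### 2.3 Estimating the factors and group loadings

Write $\Psi_k(\vartheta)=N^{-1}\sum_i\psi_k(x_i;\vartheta)$.

**The reflection algorithm:**

Step 1. Apply a constant-factor approximation of $K$-means to the columns of the best rank-$r$ approximation of $X$. Record the centres $\vartheta^{(0)}_k$ and the cluster shares $\hat p_k$.

Step 2. Iterate $\vartheta_k^{(m+1)}=\vartheta_k^{(m)}+\Psi_k(\vartheta^{(m)})/\hat p_k$. Denote the limit by $\hat\theta$.

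Step 3. Let $\hat F$ be $\sqrt T$ times the leading $r$ left singular vectors of $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_K)$, and set $\hat b_k=\hat F^\top\hat\theta_k/T$.

### 2.4 General configurations

Affine independence requires $K\le r+1$. For other configurations we use minimum distance. Fix $q\ge2$, $\sigma>0$ and $0<\tau\le1/(2K)$. For any $K$-tuple $\vartheta$ in $\mathbb R^T$, let $\mathcal P(\vartheta)$ be the set of laws $\sum_kp_kQ_k(\cdot-\vartheta_k)$ such that $p_k\ge\tau$, each $Q_k$ is invariant under $e\mapsto-e$, and
$$\sup_{|v|=1}\int|v^\top e|^q\,dQ_k(e)\le\sigma^q .$$
Define
$$\mathcal D(P,P')=\sup_{|w|\le1/\sigma}\Big|\int e^{\mathrm iw^\top x}\,d(P-P')(x)\Big|.$$
Let $P_N$ be the empirical law of the $x_i$. Choose $\check\theta$ and $\check P\in\mathcal P(\check\theta)$ to minimize $\mathcal D(P_N,\check P)$ to within $1/N$. The choice can be made measurably from a countable dense family.

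## 3 Theoretical analysis

### 3.1 Assumptions

**Assumption 1.** The integers $K\ge2$ and $r$ are fixed and known. The loadings $b_1,\dots,b_K$ are fixed, distinct and span $\mathbb R^r$. The matrix $F$ is deterministic, with $F^\top F/T=I_r$.

**Assumption 2.** The labels are deterministic and each group has share $p_k\ge\tau$. The errors are $E=(\eta_1,\dots,\eta_N)R$, where $R$ is deterministic and $\|R\|\le1$. The vectors $\eta_j$ are independent, $\eta_j$ and $-\eta_j$ have the same law, and $\mathbb E(v^\top\eta_j)^4\le\sigma^4$ for all unit vectors $v$.

**Assumption 3.** The $x_i$ are independent draws from a law $P\in\mathcal P(\theta)$.

Assumption 2 is used for the reflection algorithm, and Assumption 3 for the minimum distance estimator. Random factors or labels are covered by conditioning. Assumption 2 contains the error model $E=P_1SP_2$ of He et al. (2024) when the entries of $S$ are symmetric. It also allows unit-specific serial dependence, with no stationarity or mixing condition.

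### 3.2 Convergence rates of the reflection estimators

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold and $b_1,\dots,b_K$ are affinely independent. There is a constant $C_0$ with the following property. Let $N\to\infty$, with $T\ge C_0\sigma^2$ fixed or growing at any rate. Then Step 2 converges geometrically with probability tending to one. After relabelling, there are matrices $H$ with $H^\top H\to_pI_r$ such that*
$$\frac1T|\hat\theta-\theta|_{\max}^2=O_p\Big(\frac1N\Big),\qquad \frac1T\|\hat F-FH\|_F^2=O_p\Big(\frac1N\Big),$$
$$|\hat b_k-H^{-1}b_k|^2=O_p\Big(\frac1{NT}+\frac1{N^2}\Big).$$

These rates contain neither the $T^{-2}$ term of PCA nor a misclassification term. The case $K=r$ is the grouped fixed effects model without regressors and with linearly independent group time profiles.

### 3.3 Asymptotic normality

Let $\hat\theta^o_k$ be the infeasible mean of the $x_i$ in the true group $k$. Stack $\psi_1,\dots,\psi_K$ into $\psi$, stack $\Psi$ and $\theta$ in the same way, and put
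$$\hat J=-\partial_\vartheta\Psi(\hat\theta),\qquad \hat\Omega=\frac1N\sum_i\psi(x_i;\hat\theta)\psi(x_i;\hat\theta)^\top .$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1:*

1. *For any deterministic unit vectors $v\in\mathbb R^T$,*
$$\sqrt N\,v^\top(\hat\theta_k-\hat\theta_k^o)=O_p\big(T^{-1/2}+\sqrt{T/N}\big).$$
2. *Suppose $T$ is fixed, $R$ is diagonal, and $\Omega_N=N^{-1}\sum_i\operatorname{Var}\psi(x_i;\theta)$ has eigenvalues bounded away from zero. Then $\hat J$ is invertible with probability tending to one, and*
$$\sqrt N\,\hat\Omega^{-1/2}\hat J(\hat\theta-\theta)\to_d\mathcal N(0,I_{KT}).$$

By part 1, any root-$N$ limit law of $v^\top\hat\theta_k^o$ carries over to $v^\top\hat\theta_k$ when $T\to\infty$ and $T=o(N)$. For example, $T\asymp\log\log N$ is enough. Part 2 gives feasible confidence regions for the true centres at fixed $T$.

### 3.4 Identification and minimax rates

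Let $\mathbb Z_0^K=\{n\in\mathbb Z^K:\sum_kn_k=0\}$ and $b(n)=\sum_kn_kb_k$. Then $\Lambda=\{b(n):n\in\mathbb Z_0^K\}$ is the additive group generated by the loading differences. Call $n\in\mathbb Z_0^K$ a *relation at scale $s$* if one of the following holds:

- (i) $s/2\le|b(n)|\le s$;
- (ii) $|2b(n)-(b_l-b_k)|\le s$ for some $k\ne l$.

Let $L(s)$ be the least $|n|_1$ of such a relation, with $L(s)=\infty$ if there is none.

Reflecting about $b_k$ and then about $b_l$ translates a point by $2(b_l-b_k)$. A relation of type (i) is therefore a chain of reflections that shifts a centre slightly. A relation of type (ii) carries one centre close to another.

**Theorem 3.3.** *Suppose Assumption 1 holds. There are constants $A,C_0,c,C$ such that the following hold for $T\ge C_0\sigma^2$, with $\varsigma=\sigma/\sqrt T$.*

1. *Under Assumption 3, if $u\ge1$ and $u\sqrt{T/N}\le c$, then with probability at least $1-1/u$,*
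$$\frac{d(\check\theta,\theta)}{\sqrt T}\le C\Big\{\frac{u\sigma}{\sqrt N}+\frac{\varsigma^{q+1}}{L(A\varsigma)}\Big\}.$$
2. *If $L(\varsigma/30)<\infty$, there are centres $\theta'_k=Fb_k'$ with $\mathcal P(\theta)\cap\mathcal P(\theta')\neq\emptyset$ and*
$$c\,\frac{\varsigma^{q+1}}{L(\varsigma/30)}\le\frac{d(\theta',\theta)}{\sqrt T}\le C\,\frac{\varsigma^{q+1}}{L(\varsigma/30)}.$$

*The constants depend only on $K,q,\tau$ and on positive lower and upper bounds for the distances $|b_k-b_l|$.*

We say that $\theta$ is *identified* if $\mathcal P(\theta)\cap\mathcal P(\theta')\ne\emptyset$ implies $d(\theta,\theta')=0$. If this fails, no estimator is consistent for all centres and all admissible error laws.

**Theorem 3.4.** *Suppose Assumption 1 holds, and consider the condition*
$$\Lambda\text{ is discrete, and }\ b_k-b_l\notin2\Lambda\ \text{ for all }k\ne l.\tag{3.1}$$

1. *If (3.1) holds, there is $C_1$ such that $\theta$ is identified for all $T\ge C_1\sigma^2$. For such $T$, under Assumption 3 and $T=o(N)$, we have $d(\check\theta,\theta)^2/T=O_p(1/N)$.*
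2. *If (3.1) fails, then $\theta$ is not identified for any $T$ and any $\sigma>0$.*
3. *If $\Lambda$ is dense in $\mathbb R^r$ and $2\le r<T$, the factor space is not identified either. That is, $\mathcal P(\theta)\cap\mathcal P(\theta')\ne\emptyset$ for some $\theta'$ spanning a different $r$-dimensional space.*
4. *If $T\le c\sigma^2$, then $\theta$ is not identified, whether or not (3.1) holds.*

Affinely independent loadings satisfy (3.1), and almost every configuration with $K\le r+1$ is affinely independent. For $K\ge r+2$, almost every configuration generates a dense group. Thus $K\le r+1$ is the generic boundary for fixed-$T$ estimation.

Condition (3.1) also admits special configurations with up to $2^r$ groups, and never more. The two simulation designs of He et al. (2024) are a triangle and a rectangle in $\mathbb R^2$, and both satisfy it. No configuration with $K=9$ and $r=3$, the values in their application, does.

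For $K\ge r+2$, put $\nu=(K-1)/(K-1-r)$. Consider all models with any normalized $F$, any loadings $b'$ with $|b'-b|_{\max}\le T^{-\nu/2}$, and any law allowed by Assumption 3. Let $\mathcal R_{N,T}(b)$ be the infimum of those $x$ for which some estimator has loss $d^2/T$ at most $x$ with probability at least $3/4$ in each of these models.

**Theorem 3.5.** *Let $K\ge r+2$. For Lebesgue-almost every $b$, as $T\to\infty$ with $T\le cN$,*
$$\mathcal R_{N,T}(b)\asymp N^{-1}+T^{-q-\nu+o(1)},$$
*and $\check\theta$ attains this rate.*

Generically, then, root-$N$ estimation takes a bounded number of periods when $K\le r+1$, and $N^{1/(q+\nu)+o(1)}$ periods otherwise. With one factor, three groups and four moments, the latter number is $N^{1/6+o(1)}$.

## 4 Conclusions and discussions

Under symmetric errors, latent groups can replace a long time series even though the memberships cannot be learned. For independently sampled units, this happens exactly under (3.1). For affinely independent loadings, a modification of $K$-means attains the root-$N$ rate and also tolerates cross-sectional dependence.

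Symmetry cannot simply be weakened to zero mean. In that case one could reassign a fraction of order $T^{-q/2}$ of one group to another. This leaves the data unchanged and creates a loss of order $T^{-q}$.

Several limitations remain. Theorems 3.3–3.5 concern independently sampled units. Their lower bounds range over all symmetric laws, and we do not claim them for the narrower family $P_1SP_2$. The estimator $\check\theta$ uses $\sigma$, $q$ and $\tau$, and we give no efficient algorithm for it. We have not evaluated the constants numerically or studied the choice of $K$.

## Appendix: Proofs

### A.1 Proof of Proposition 2.1

The entries of $EE^\top/N$ have variance $O(\|RR^\top\|_F^2/N^2)=O(1/N)$. The products of signal and noise in $XX^\top/N$ are $O_p(N^{-1/2})$. Hence $(I-\Pi_F)XX^\top/N\to_p(I-\Pi_F)\Gamma$.

Since $r\ge2$, the range of $\hat\Pi_\lambda$ contains a unit vector $v$ orthogonal to $\bar x$. This range is invariant under $XX^\top/N+\lambda\bar x\bar x^\top$, so $(I-\hat\Pi_\lambda)XX^\top v=0$. With $\gamma=\|\hat\Pi_\lambda-\Pi_F\|$, it follows uniformly in $\lambda$ that
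$$|(I-\Pi_F)\Gamma\Pi_Fv|\le O(\gamma)+o_p(1).$$
By the rank condition, the left side is at least a positive multiple of $|\Pi_Fv|\ge1-\gamma$. ∎

### A.2 Two lemmas for the reflection algorithm

Put $\xi_{kj}(z;\vartheta)=\psi_k(\vartheta_j+z;\vartheta)-\delta_{kj}z$. This function is odd in $z$ and vanishes when $\max_l|a_l^\top z|\le1/4$. We have
$$\Psi_k(\vartheta)=p_k(\hat\theta_k^o-\vartheta_k)+\Xi_k(\vartheta),\qquad \Xi_k(\vartheta)=\frac1N\sum_i\xi_{kg_i}(x_i-\vartheta_{g_i};\vartheta).\tag{A.1}$$

Let $D$ have columns $\vartheta_l-\vartheta_1$, $l\ge2$. Then $(a_2,\dots,a_K)=D(D^\top D)^{-1}$ and $\sum_la_l=0$. If $|\vartheta-\theta|_{\max}\le c\sqrt T$, all singular values of $D$ are of order $\sqrt T$. Therefore $|a_l|\le CT^{-1/2}$. The derivative of $a_l$ in a direction $\dot\vartheta$ with $|\dot\vartheta|_{\max}\le1$ satisfies $|\dot a_l|\le C/T$.

**Lemma A.1.** *Let $\epsilon=\|E\|/\sqrt{NT}$. If $\epsilon\le c$, then Step 2 converges geometrically to a root $\hat\theta$ of $\Psi$, and $\hat J$ is invertible. After relabelling,*
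$$|\hat\theta-\theta|_{\max}\le C|\Psi(\theta)|_{\max},\qquad |p_k(\hat\theta_k-\hat\theta_k^o)-\Xi_k(\theta)|\le C\epsilon^2|\hat\theta-\theta|_{\max}.$$

*Proof.* We start with the initial value. Let $X_0=X-E$, and let $X_r$ be the rank-$r$ approximation of $X$. Then $\|X_r-X_0\|\le2\|E\|$, so $\|X_r-X_0\|_F^2\le8r\|E\|^2$. The matrix $X_0$ is feasible for $K$-means. Hence the fitted matrix $\tilde X$ of Step 1 satisfies $\|\tilde X-X_0\|_F^2\le CNT\epsilon^2$.

Each group therefore contains a unit whose fitted centre is within $C\epsilon\sqrt T$ of the truth. For small $\epsilon$ these $K$ fitted centres are distinct, and every misassigned unit contributes at least $cT$ to $\|\tilde X-X_0\|_F^2$. Thus
$$|\vartheta^{(0)}-\theta|_{\max}\le C\epsilon\sqrt T,\qquad|\hat p_k-p_k|\le C\epsilon^2 .$$

Next we bound the derivative of $\Xi_k$. Fix a unit vector $v$ and a direction $\dot\vartheta$ as above, and put
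$$|z|_\dagger^2=(v^\top z)^2+T\sum_l(a_l^\top z)^2+T^2\sum_l(\dot a_l^\top z)^2 .$$
For $z=x_i-\vartheta_{g_i}$, the derivative of $a_l^\top z$ is at most $|z|_\dagger/T+CT^{-1/2}$ in absolute value. The functions $\chi,\chi',\rho'$ are bounded, and $|\rho(t)|\le C|t|$. Differentiating (2.1) shows that the total derivative of $v^\top\xi_{kg_i}$ is at most $C(1+|z|_\dagger^2/T)$ in absolute value. It vanishes unless $|z|_\dagger^2\ge T/16$, so it is at most $C|z|_\dagger^2/T$.

Now $|z|_\dagger^2$ is a sum of $2K+1$ squared linear forms, which have bounded norms and do not depend on $i$. Averaging over $i$ gives
$$|\dot\Xi_k(\vartheta)|\le C\big(\epsilon^2+|\vartheta-\theta|_{\max}^2/T\big).\tag{A.2}$$
Similarly, (2.1) gives $|\Psi(\theta)|_{\max}\le C\epsilon\sqrt T$.

Take the ball of radius $C'\epsilon\sqrt T$ around $\theta$, with $C'$ large. By (A.1) and (A.2), the map in Step 2 has Lipschitz constant $C\epsilon^2\le1/2$ on this ball and maps it into itself. The contraction principle gives convergence, the invertibility of $\hat J$ and the first bound. The second bound follows from $p_k(\hat\theta_k-\hat\theta_k^o)=\Xi_k(\hat\theta)$ and (A.2). ∎

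**Lemma A.2.** *If $T\ge\sigma^2$, then $\mathbb E\{v^\top\Xi_k(\theta)\}^2\le C\sigma^4/(NT)$ for every unit vector $v$.*

*Proof.* Put $f_i(z)=v^\top\xi_{kg_i}(z;\theta)$ and $Y=\sum_if_i(e_i)$. Each $e_i$ is symmetric and each $f_i$ is odd, so $\mathbb EY=0$.

Let $|z|_*^2=(v^\top z)^2+T\sum_l(a_l^\top z)^2$. By (2.1), $f_i=\phi\zeta-\delta_{kg_i}v^\top z$, where $\phi$ is the factor involving $\chi$ and $\zeta$ is $v^\top$ times the expression in braces. These satisfy
$$|\phi|\le1,\qquad|\nabla\phi|\le CT^{-1/2},\qquad|\zeta(z)|\le C|z|_*,\qquad|\nabla\zeta|\le C.$$
When $z$ is replaced by $z+y$, the increments of $\phi,\nabla\phi,\zeta,\nabla\zeta$ are at most $C|y|_*$ times $T^{-1/2},T^{-1},1,T^{-1/2}$, respectively. The product rule gives
$$|\nabla f_i(z+y)-\nabla f_i(z)|\le CT^{-1/2}\big(1+|z|_*/\sqrt T\big)|y|_* .\tag{A.3}$$
The first-order Taylor remainder of $f_i$ obeys the same bound with an extra factor $|y|_*$. Since $\nabla f_i(0)=0$, we also have $|\nabla f_i(y)|\le C|y|_*/\sqrt T$.

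Let $e_i^{(j)}=e_i-R_{ji}\eta_j$, and define
$$Y_j=\sum_if_i(e_i^{(j)}),\qquad G_j=\sum_iR_{ji}\nabla f_i(e_i^{(j)}),\qquad U_j=\sum_iR_{ji}^2\Big(1+\frac{|e_i^{(j)}|_*}{\sqrt T}\Big).$$
All three are independent of $\eta_j$. The rows and columns of $R$ have norm at most one, so $\mathbb EU_j^2\le C$. Also $\mathbb E|\eta_j|_*^4\le C\sigma^4$. The Taylor bound gives $|Y-Y_j-G_j^\top\eta_j|\le CT^{-1/2}U_j|\eta_j|_*^2$. Hence
$$\mathbb E(Y-Y_j)^2\le2\sigma^2\,\mathbb E|G_j|^2+C\sigma^4/T .$$

By (A.3), $G_j$ differs from $\sum_iR_{ji}\nabla f_i(e_i)$ by at most $CT^{-1/2}U_j|\eta_j|_*$. Since $\|R\|\le1$,
$$\sum_j\mathbb E|G_j|^2\le2\sum_i\mathbb E|\nabla f_i(e_i)|^2+CN\sigma^2/T\le CN\sigma^2/T .$$
The Efron–Stein inequality, $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$, completes the proof. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

We have
$$\|E\|^2\le N\sigma^2+\Big\|\sum_j(\eta_j\eta_j^\top-\mathbb E\eta_j\eta_j^\top)\Big\|_F .$$
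The last term has second moment at most $NT^2\sigma^4$. Thus $\epsilon^2\le\sigma^2/T+O_p(N^{-1/2})$. For large $C_0$, Lemma A.1 applies with probability tending to one.

For every unit vector $v$, $\mathbb E\{v^\top(\hat\theta_k^o-\theta_k)\}^2\le C\sigma^2/N$. Summing this bound and that of Lemma A.2 over an orthonormal basis gives $\mathbb E|\Psi_k(\theta)|^2\le C\sigma^2T/N$. This proves the rate for $\hat\theta$. The second bound of Lemma A.1 then gives
$$v^\top(\hat\theta_k-\hat\theta_k^o)=O_p\big\{(NT)^{-1/2}+(T^{-1}+N^{-1/2})\sqrt{T/N}\big\},$$
which is part 1 of Theorem 3.2.

Let $\Theta=(\theta_1,\dots,\theta_K)$. By Weyl's inequality, the $r$-th singular value of $\hat\Theta$ exceeds $c\sqrt T$ with probability tending to one. Hence $\hat F=\hat\Theta\hat A$ for a $K\times r$ matrix $\hat A=O_p(1)$. Put $H=(b_1,\dots,b_K)\hat A$. Then $\hat F-FH=(\hat\Theta-\Theta)\hat A$. This gives the rate for $\hat F$ and shows that $H^\top H\to_pI_r$.

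For the loadings,
$$\hat b_k-H^{-1}b_k=T^{-1}\hat F^\top(\hat\Theta-\Theta)(\iota_k-\hat AH^{-1}b_k).$$
Replacing $\hat F$ by $FH$ changes this by $O_p(1/N)$. Part 1 of Theorem 3.2, applied to the columns of $F/\sqrt T$, gives $T^{-1}F^\top(\hat\Theta-\Theta)=O_p\{(NT)^{-1/2}+N^{-1}\}$. Theorem 3.1 follows.

Finally, let $T$ be fixed and $R$ diagonal. The vectors $\psi(x_i;\theta)$ are independent and centred, with bounded fourth moments. Lyapunov's theorem gives $\sqrt N\,\Omega_N^{-1/2}\Psi(\theta)\to_d\mathcal N(0,I)$. Near $\theta$, the second derivatives of $\psi$ and the first derivatives of $\psi\psi^\top$ with respect to $\vartheta$ are $O(1+|e_i|^3)$. Hence $\Psi(\theta)=\hat J(\hat\theta-\theta)+O_p(1/N)$ and $\hat\Omega-\Omega_N\to_p0$. This proves part 2. ∎

### A.4 Proof of Theorem 3.3, part 1

Write $\theta(n)=\sum_kn_k\theta_k$, so that $|\theta(n)|=\sqrt T|b(n)|$.

We use the following theorem of Håstad (1988). If $\mathcal L$ is a lattice of rank $m$ and $z\notin\mathcal L$ lies in its span, then there is $\zeta\ne0$ with
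$$\zeta^\top\mathcal L\subset\mathbb Z,\qquad \operatorname{dist}(\zeta^\top z,\mathbb Z)\ge\frac{|\zeta|\operatorname{dist}(z,\mathcal L)}{6m^2+1}.\tag{A.4}$$
With the right side halved, this also holds for $z$ outside the span. Indeed, if the component of $z$ orthogonal to the span has length at least $\operatorname{dist}(z,\mathcal L)/2$, take $\zeta$ parallel to it with $\zeta^\top z=1/2$. Otherwise apply (A.4) to the projection of $z$.

**Lemma A.3.** *Let $0<s\le\sqrt T$, and let $M$ be finite with $1\le M\le L(s/\sqrt T)$. Call $w\in\mathbb R^T$ admissible if $|w|\le C_2/s$ and $\operatorname{dist}(w^\top(\theta_j-\theta_l),\pi\mathbb Z)\le C_2/M$ for all $j,l$. For a suitable constant $C_2$:*

*(a) for each unit vector $v$, some admissible $w$ has $w^\top v\ge1/s$;*

*(b) for each $k\neq l$, some admissible $w$ makes $w^\top(\theta_l-\theta_k)$ an odd multiple of $\pi$.*

*Proof.* Consider the lattice $\mathcal L=\{(n/M,\theta(n)/s):n\in\mathbb Z_0^K\}$, which has rank $K-1$. If $\zeta=(\alpha,\beta)$ satisfies $\zeta^\top\mathcal L\subset\mathbb Z$ and $|\zeta|\le C$, then $w=\pi\beta/s$ is admissible.

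(a) Take $z=(0,3v/4)$. A lattice point within $1/(4K)$ of $z$ would give a relation of type (i) with $|n|_1<M$, which is impossible. So (A.4) gives $\zeta$ with $|\zeta|\le C$ and $|\beta^\top v|\ge c|\zeta|>0$. Change its sign if necessary, and take its least integer multiple with $\beta^\top v\ge1$. This multiple still has bounded norm.

(b) Let $z$ be half the lattice point indexed by $\iota_l-\iota_k$. A lattice point within $1/(4K)$ of $z$ would give a relation of type (ii) with $|n|_1\le|2n-\iota_l+\iota_k|_1<M$. So (A.4) gives a bounded $\zeta$ with $\zeta^\top z\notin\mathbb Z$. Since $2z\in\mathcal L$, the integer $2\zeta^\top z$ is odd. Hence $w^\top(\theta_l-\theta_k)$ is within $C/M$ of an odd multiple of $\pi$. Adding to $w$ a multiple of $\theta_l-\theta_k$ of norm at most $C/(M\sqrt T)$ removes this discrepancy and preserves admissibility. ∎

**Lemma A.4.** *Let $T\ge C_0\sigma^2$, $P\in\mathcal P(\theta)$ and $P'\in\mathcal P(\theta')$, where $\theta'$ is arbitrary. If $\mathcal D(P,P')\le\tau/2$, then*
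$$d(\theta,\theta')\le C\sigma\{\mathcal D(P,P')+\varsigma^q/L(A\varsigma)\}.$$

*Proof.* Write $\mathcal D=\mathcal D(P,P')$ and $Pf=\int f\,dP$. If a trigonometric polynomial $f$ has frequencies of norm at most $1/\sigma$ and absolute coefficient sum at most $C$, then $|Pf-P'f|\le C\mathcal D$. For a point $y$ and a finite set $\mathcal Y$ not containing it, put
$$f_{y,\mathcal Y}(x)=\prod_{y'\in\mathcal Y}\cos^2\frac{\pi(y'-y)^\top(x-y)}{2|y'-y|^2}.$$
This function has coefficient sum one, equals one at $y$, and vanishes on $\mathcal Y$.

*Step 1: a crude bound.* Suppose that $\theta_k$ is farther than $C_3\sigma$ from every $\theta_l'$, where $C_3\ge K\pi$. For $f=f_{\theta_k,\{\theta_l'\}}$,
$$Pf\ge\tau\{1-K\pi^2/(4C_3^2)\},\qquad P'f\le\pi^2/(4C_3^2).$$
For large $C_3$ this contradicts $\mathcal D\le\tau/2$. The true centres are more than $2C_3\sigma$ apart when $C_0$ is large. We may therefore relabel so that $h_l=\theta_l'-\theta_l$ satisfies $|h_l|\le C_3\sigma$ for all $l$. Let $k$ maximize $|h_k|$, and assume $h_k\ne0$.

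*Step 2: a function that is nearly odd about every centre.* Put $s=A\sigma$ and take $M$ as in Lemma A.3. Choose $w_0$ from part (a) with $v=h_k/|h_k|$. For each $l\ne k$, choose $w_l$ from part (b). Define
$$\varphi(x)=\sin\{w_0^\top(x-\theta_k)\}\prod_{l\ne k}\frac{1+\cos\{w_l^\top(x-\theta_k)\}}2 .$$
Then $\nabla\varphi(\theta_k)=w_0$, and $\nabla\varphi(\theta_l)=0$ for $l\ne k$.

Expanding the product gives $\varphi(x)=\sum_\omega c_\omega\sin\{\omega^\top(x-\theta_k)\}$. The $c_\omega$ are nonnegative and sum to one, and each $\omega$ is a signed sum of at most $K$ admissible vectors. With $\gamma_{\omega l}=\omega^\top(\theta_l-\theta_k)$, the even and odd parts of $\varphi$ about $\theta_l$ are
$$\varphi_l^+(x)=\sum_\omega c_\omega\sin\gamma_{\omega l}\cos\{\omega^\top(x-\theta_l)\},\qquad \varphi_l^-(x)=\sum_\omega c_\omega\cos\gamma_{\omega l}\sin\{\omega^\top(x-\theta_l)\}.$$
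By admissibility, $|\varphi_l^+|\le C/M$.

*Step 3: removing the even parts near the centres.* Let $f_l=f_{\theta_l,\{\theta_j:j\ne l\}}$, $m=\lceil q\rceil$ and $\kappa_l=1-(1-f_l^m)^m$. Let $\Pi$ project onto the span of the differences of the true centres. For all $j$ and $l$,
$$|\kappa_l(x)-\delta_{lj}|\le C\{|\Pi(x-\theta_j)|/\sqrt T\}^q .$$
Put $\tilde\varphi=\varphi-\sum_l\kappa_l\varphi_l^+$. For each $j$,
$$\tilde\varphi-\varphi_j^-=\sum_l(\delta_{lj}-\kappa_l)\varphi_l^+ .$$
The projection $\Pi$ has rank less than $K$, and $|h_j|\le C_3\sigma$. So this difference has expectation $O(\varsigma^q/M)$ under the $j$-th component of either $P$ or $P'$.

Symmetry now gives $P\tilde\varphi=O(\varsigma^q/M)$ and
$$P'\tilde\varphi=\sum_jp_j'\sum_\omega c_\omega\cos\gamma_{\omega j}\,\sin(\omega^\top h_j)\int\cos(\omega^\top e)\,dQ_j'(e)+O(\varsigma^q/M).$$
Since $|\omega|\le C/s$, the product of the last two factors in the sum is $\omega^\top h_j\{1+O(A^{-2})\}$, with a constant that does not depend on $A$. Thus the double sum equals
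$$\sum_jp_j'h_j^\top\nabla\varphi(\theta_j)+O(A^{-2}|h_k|/s).$$
For large $A$, this is at least $\tau|h_k|/(2s)$.

The function $\tilde\varphi$ has bounded coefficient sum. Its frequencies have norm at most $C/s+C/\sqrt T$, which is at most $1/\sigma$ for large $A$ and $C_0$. Hence $\tau|h_k|/(2s)\le C\mathcal D+C\varsigma^q/M$. Let $M$ increase to $L(A\varsigma)$. ∎

It remains to bound $\mathcal D(P_N,P)$. Let $\tilde p_k$ be the sample share of group $k$. Then
$$\mathcal D(P_N,P)\le\sum_k|\tilde p_k-p_k|+\sum_k\sup_{|w|\le1/\sigma}\Big|\frac1N\sum_{i:g_i=k}\Big(e^{\mathrm iw^\top e_i}-\int e^{\mathrm iw^\top e}dQ_k\Big)\Big|.$$
The first sum has expectation $O(N^{-1/2})$. For the second, condition on the labels. Apply symmetrization and the contraction inequality (Boucheron et al., 2013, Chapter 11) to the 1-Lipschitz functions $\sin t$ and $\cos t-1$. With independent random signs $\varepsilon_i$, each supremum has expectation at most
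$$\frac C{N\sigma}\,\mathbb E\Big|\sum_{i:g_i=k}\varepsilon_ie_i\Big|\le C\sqrt{T/N}.$$
Finally, $\mathcal D(P,\check P)\le2\mathcal D(P_N,P)+1/N$. Markov's inequality and Lemma A.4 finish the proof. ∎

### A.5 Proof of Theorem 3.3, part 2

*Closed chains of reflections.* Let $\theta_k'=\theta_k+h_k$. Take a sequence of steps $(k_j,l_j)$, $j=1,\dots,M$, such that
$$\sum_j(\theta'_{l_j}-\theta_{k_j})=0.\tag{A.5}$$
Define $y_0=\theta_1$, $y_j'=2\theta_{k_j}-y_{j-1}$ and $y_j=2\theta'_{l_j}-y_j'$. Then
$$y_j=\Big\{\theta_1+2\sum_{i\le j}(\theta_{l_i}-\theta_{k_i})\Big\}+2\sum_{i\le j}h_{l_i}.$$
We call the term in braces the *position*. By (A.5), $y_M=y_0$. Writing $\delta_y$ for a point mass, we obtain
$$\sum_j(\delta_{y_{j-1}}+\delta_{y_j'})=\sum_j(\delta_{y_j'}+\delta_{y_j}).\tag{A.6}$$
The $j$-th pair on the left is symmetric about $\theta_{k_j}$. The $j$-th pair on the right is symmetric about $\theta'_{l_j}$. Thus one measure has a symmetric decomposition for both sets of centres.

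Call a step *resting* if $k_j=l_j$, and *moving* otherwise. Put $s=\sigma/30$. We will construct chains with these properties:

- There are $m$ moving steps, and every position is within $C\sqrt T$ of $\theta_1$.
- Each group $k$ either has $J$ resting steps, taken at a position within $s$ of $\theta_k$, or has no resting steps and $h_k=0$.
- $\sum_j|h_{l_j}|\le2s$.

For each group without resting steps, add $2J\delta_{\theta_k}$ to both sides of (A.6). In either decomposition, each group then has $J$ pairs of radius at most $7s$, and at most $m$ further pairs of radius at most $C\sqrt T$. Choose
$$J=\lceil C'm\varsigma^{-q}\rceil$$
with $C'$ large. After normalization, every group has share at least $J/(KJ+m)\ge1/(2K)$. Its $q$-th error moment is at most
$$(7s)^q+(m/J)(C\sqrt T)^q\le(\sigma/2)^q .$$
So the resulting law lies in $\mathcal P(\theta)\cap\mathcal P(\theta')$. It still does after convolution with a small Gaussian, so the example can be taken to have a smooth density.

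*Turning an integer vector into moving steps.* Write $n=\sum_{k,l}m_{kl}(\iota_l-\iota_k)$, with nonnegative integers $m_{kl}$ summing to $|n|_1/2$. Schedule the $i$-th step of type $(k,l)$ at time $i/m_{kl}$. At time $t\in[0,1]$, the accumulated sum of the vectors $\theta_l-\theta_k$ is within $C\sqrt T$ of $t\,\theta(n)$. We call this sequence the *word* of $n$. It changes the position by $2\theta(n)$.

Now let $n$ be a shortest relation at scale $s/\sqrt T=\varsigma/30$. In the chains below, $M_k$ denotes the total number of steps with $l_j=k$.

*Type (i).* Take $J$ steps $(1,1)$, followed by the word of $n$. Set $h_1=-\theta(n)/M_1$, and $h_k=0$ for $k\ne1$.

*Type (ii).* Relabel so that $|2\theta(n)-(\theta_2-\theta_1)|\le s$. Take $J$ steps $(1,1)$, the word of $n$, $J$ steps $(2,2)$, and the word of $-n$. For a unit vector $v$ in the column space of $F$, set $h_1=sv/M_1$ and $h_2=-sv/M_2$. Set $h_k=0$ for $k\ge3$.

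In both cases (A.5) and the three properties hold, and $m\asymp|n|_1$. Each $h_k$ lies in the column space of $F$. Each displaced group has $J\le M_k\le2J$. Therefore
$$d(\theta,\theta')=|h|_{\max}\asymp s/J\asymp\sigma\varsigma^q/L(\varsigma/30).\qquad∎$$

### A.6 Proof of Theorem 3.4

1. Under (3.1), both a nonzero $b(n)$ and any vector $2b(n)-(b_l-b_k)$ are nonzero elements of $\Lambda$. Hence $L(s)=\infty$ whenever $s$ is below the length of the shortest such element. Apply Lemma A.4 and part 1 of Theorem 3.3.

2. If $\Lambda$ is not discrete, it has arbitrarily short nonzero elements. Their multiples give relations of type (i) at every scale. If $b_l-b_k\in2\Lambda$, there is a relation of type (ii) at every scale. The class $\mathcal P(\theta)$ increases with $\sigma$, so we may decrease $\sigma$ until $T\ge C_0\sigma^2$. Part 2 of Theorem 3.3 then applies.

3. Decrease $\sigma$ in the same way. By density, for each $k<K$ there is $n^{(k)}$ with $|2\theta(n^{(k)})-(\theta_{k+1}-\theta_k)|\le s/K$. Take $J$ steps $(1,1)$, the word of $n^{(1)}$, $J$ steps $(2,2)$, and so on up to $J$ steps $(K,K)$. Return by the words of $-n^{(K-1)},\dots,-n^{(1)}$.

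   Since $r\ge2$, there is a unit vector $u\in\mathbb R^r$ orthogonal to $\sum_jb_{l_j}$. Let $v$ be a unit vector orthogonal to the columns of $F$, and put $\theta_k'=(F+t\,vu^\top)b_k$. Then (A.5) holds for every $t$, and the three properties in A.5 hold for small $t>0$. The centres $\theta'$ span a different $r$-dimensional space.

4. Use the chain of type (i) with $n=\iota_2-\iota_1$ and $J$ a large constant. All pairs have radius at most $C\sqrt T\le\sigma$, and $d(\theta,\theta')>0$. ∎

We also verify the genericity claim made after the theorem. Let $K\ge r+2$. The $(K-1)\times r$ matrix with rows $(b_k-b_1)^\top$ has rank $r$ for almost every $b$. By Kronecker's theorem, $\Lambda$ is then dense unless the column space of this matrix contains a nonzero integer vector. For each such vector, this is a null event.

### A.7 Proof of Theorem 3.5

We first show that, for almost every $b$,
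$$L(s)=s^{-(\nu-1)+o(1)}\quad\text{as }s\to0,\qquad\text{where }\nu-1=\frac r{K-1-r}.\tag{A.7}$$

Fix $n\neq0$. Within a bounded set of configurations, the set where $|b(n)|\le t$ has measure $O\{(t/|n|_1)^r\}$. There are $O(j^{K-2})$ vectors $n\in\mathbb Z_0^K$ with $|n|_1=j$. The Borel–Cantelli lemma therefore gives, for almost every $b$ and every $\varepsilon>0$,
$$|b(n)|\ge c_\varepsilon|n|_1^{-1/(\nu-1)-\varepsilon}\quad\text{for all nonzero }n\in\mathbb Z_0^K.\tag{A.8}$$
A relation $n$ at scale $s$ yields a nonzero vector $n'$, equal to $n$ or to $2n-\iota_l+\iota_k$, with $|b(n')|\le s$ and $|n'|_1\le2|n|_1+2$. So (A.8) gives the lower bound on $L$ in (A.7).

For the upper bound, let $n_2,\dots,n_K$ range over $\{0,\dots,M\}$. The resulting $(M+1)^{K-1}$ points $b(n)$ lie in $O\{(M/s)^r\}$ cells of diameter $s$. For $M=\lceil Cs^{-(\nu-1)}\rceil$, two of them share a cell. Their difference gives $n\ne0$ with $|n|_1\le CM$ and $|b(n)|\le s$. By (A.8), $|b(n)|\ge s^{1+o(1)}$. Multiplying $n$ by $\lfloor s/|b(n)|\rfloor$ gives a relation of type (i) and proves (A.7).

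*Upper bound on the risk.* Let $|b'-b|_{\max}\le T^{-\nu/2}$. Suppose $b'$ has a relation at scale $A\varsigma$ of length at most $T^{(\nu-1)/2}$. The associated vector $n'$ satisfies
$$|b(n')|\le A\varsigma+|n'|_1T^{-\nu/2}=O(T^{-1/2}).$$
By (A.8), its length is at least $T^{(\nu-1)/2-o(1)}$. So the lower bound on $L(A\varsigma)$ holds uniformly over the neighbourhood. Part 1 of Theorem 3.3 with $u=4$ bounds the loss by $O(N^{-1})+T^{-q-\nu+o(1)}$.

*Lower bound on the risk.* Part 2 of Theorem 3.3 and (A.7) give two models with identical data laws and $d(\theta,\theta')^2/T=T^{-q-\nu+o(1)}$. Both lie in the neighbourhood for large $T$. Under one of them, any estimator has error at least $d(\theta,\theta')/2$ with probability at least $1/2$.

For the term $N^{-1}$, keep $b$ fixed, use equal shares and a fixed admissible spherical Gaussian error law, and reveal the labels. Choose $e^{cT}$ unit vectors $v_j$ that are orthogonal to the columns of $F$ and at mutual distance at least $1/2$. Replace the first column $f$ of $F$ by $\sqrt{1-t^2}f+t\sqrt T\,v_j$, which preserves the normalization.

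Some loading has a nonzero first coordinate, so these models have pairwise loss at least $ct^2$. Their pairwise Kullback–Leibler divergences are at most $CNTt^2/\sigma^2$. With $t^2=c'\sigma^2/N$ and $c'$ small, Fano's inequality gives $\mathcal R_{N,T}(b)\ge c\sigma^2/N$. ∎
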